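# Finite-Sample Bias of Scale-GAN with Lipschitz Discriminators and its Mode-Dropping Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-GAN combines data scaling with a penalty of weight $\lambda$ on the variance of the discriminator, and its known guarantees are upper bounds. This paper proves lower bounds when the discriminator ranges over all $L$-Lipschitz functions and the latent variable and the augmentation are averaged exactly. The data are $n$ samples from a positive Lipschitz density on $[0,1]^d$, and the augmentations form a fixed finite family of smooth invertible maps. For $d\ge3$, $\lambda=o(n^{1/d})$, and a fixed convex class of uniformly Lipschitz densities containing the truth, we compute the leading term of the bias. It is proportional to $(2+\lambda)Ln^{-1/d}$, and the augmentations enter only through their Jacobian determinants. The resulting lower bound on the Jensen–Shannon error is attained, constant included, by finite-dimensional classes with the truth in their interior. If half of the samples are left unscaled, scaling improves this constant by a factor of at most four. When $\lambda$ is proportional to $n^{1/d}$, a histogram generator trained with data scaling assigns mass zero wherever the density is below a certain level. This level approaches the maximum of the density as $\lambda/n^{1/d}$ grows.

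## 1 Introduction

A generative adversarial network (GAN; Goodfellow et al., 2014) fitted to a limited sample is exposed to overfitting of its discriminator. One countermeasure restricts the Lipschitz constant of the discriminator (Miyato et al., 2018). Another applies the same random augmentation to real and generated data (Karras et al., 2020).

Koike et al. (2024) proposed Scale-GAN, which multiplies the data by a random scalar and penalizes the variance of the discriminator on the real data. They bounded the bias caused by the penalty. They also bounded the Jensen–Shannon (JS) error of suitably built networks, and extended that bound to general invertible augmentations.

Upper bounds leave open how much these devices can achieve. The minimax lower bound of Puchkin et al. (2024) does not settle this, since it involves neither the scaling nor the penalty. The upper bounds also do not explain why a large penalty makes the generator miss modes in the experiments of Koike et al. Earlier work is reviewed in Section A.

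We address both questions for the class of all $L$-Lipschitz discriminators. The data density $p_0$ is positive and Lipschitz on a cube, and only the real data are sampled. Our contributions are as follows.

- **The leading bias.** Let $d\ge3$ and $\lambda=o(n^{1/d})$, and let the generator range over a fixed convex class of uniformly Lipschitz densities containing $p_0$. We determine the leading term of $\widehat q-p_0$ in every direction in which the class can move. The resulting lower bound on the JS error is asymptotically exact for finite-dimensional classes with $p_0$ in their interior.
- **The limit of invertible augmentation.** In the same setting, a fixed finite family of smooth invertible augmentations changes only the constant, through its Jacobians. Over a Hölder ball, the JS error is at least of order $n^{-2/d}$ for every interior density except at most one.
- **A threshold for mode dropping.** In any dimension, let $\lambda$ be proportional to $n^{1/d}$. The support of a trained histogram generator is then asymptotically a sublevel set of an explicit function. Under data scaling, it is a high-density region that shrinks to the global modes as the constant of proportionality grows.

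To our knowledge, the first result is the first exact asymptotic formula for the error of a GAN estimator with a nonparametric discriminator class.

## 2 A Brief Survey of Scale-GAN

Let $\mathcal X=[0,1]^d$. We write $P,Q,\widehat Q$ for the laws with densities $p_0,q,\widehat q$, and $Qf$ for $\int f\,dQ$. Let $S_t$ be an invertible augmentation whose index $t$ has distribution $\pi$. Data scaling is the case $S_tx=s_tx$. In terms of the generated density $q$, Scale-GAN solves

$$
\min_q\max_{\widetilde D}\ \mathbb E_{t\sim\pi}\Big[P\log\widetilde D(S_t\cdot,t)+Q\log\big(1-\widetilde D(S_t\cdot,t)\big)-\lambda\mathbb V_P\big[\widetilde D(S_t\cdot,t)\big]\Big].\tag{1}
$$

Under regularity conditions, Koike et al. (2024) show that the solution satisfies $\|q_\lambda-p_0\|_\infty=O(\lambda^{1/(d+3)})$. They also study an empirical version with one latent vector and one index per observation. For $\beta$-smooth densities with $\beta>2$, they construct networks with $L$-Lipschitz discriminators such that, up to a confidence term,

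$$
\mathrm{JS}(p_0,\widehat q)\lesssim\Big[H_*-\frac{L}{8\sqrt d\,\|1/s\|_{\mathcal H^\alpha}}\Big]_+^2+\Big(\frac{L^2}{\|1/s\|_{\mathcal H^\alpha}^2}+c\Big)\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\lambda.\tag{2}
$$

Here $H_*$ bounds the Hölder norms of the optimal discriminators.

The population problem (1) in fact has no bias if $p_0$ is a candidate. At $q=p_0$, the constant discriminator $1/2$ is optimal. At any other $q$, moving it by $\varepsilon$ in a suitable direction gains order $\varepsilon$ and costs order $\varepsilon^2$ in variance. Hence $q_\lambda=p_0$ for every $\lambda$, and the bias computed below is due entirely to the finite sample.

## 3 Theoretical Analysis

### 3.1 Problem Setting

**Assumption 1.** The density $p_0$ is Lipschitz and strictly positive on $\mathcal X$. The maps $S_0,\dots,S_T$ are $C^2$ diffeomorphisms of $\mathbb R^d$, used with probabilities $\pi_t>0$. These objects, and the numbers $L>0$ and $D_{\min}\in(0,1/2)$, do not depend on $n$. The weight $\lambda=\lambda_n\ge0$ may depend on $n$.

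Let $P_n$ be the empirical measure of an i.i.d. sample $x_1,\dots,x_n$ from $P$. We replace $P$ by $P_n$ in (1) and define

$$
J(q)=2\log2+\max_{\widetilde D}\sum_t\pi_t\Big[P_n\log\widetilde D(S_t\cdot,t)+Q\log\big(1-\widetilde D(S_t\cdot,t)\big)-\lambda\mathbb V_{P_n}\big[\widetilde D(S_t\cdot,t)\big]\Big].\tag{3}
$$

The maximum is over all $\widetilde D$ such that each $\widetilde D(\cdot,t):\mathbb R^d\to[D_{\min},1-D_{\min}]$ is $L$-Lipschitz. This objective describes training in which latent vectors and indices are redrawn at every step while the data set stays fixed.

The results are governed by one number and one function:

$$
\gamma_n=(2+\lambda)L\,n^{-1/d},\qquad a=\sum_t\pi_ta_t,\qquad a_t(x)=\Big(\frac{|\det\nabla S_t(x)|}{p_0(x)}\Big)^{1/d}.\tag{4}
$$

The quantity $n^{-1/d}a_t(x)$ is the typical spacing of the augmented sample near $S_tx$.

**Assumption 2.** The generator class $\mathcal Q$ is a fixed closed convex set of probability densities on $\mathcal X$ with a common Lipschitz constant, and $p_0\in\mathcal Q$.

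Let $\mathcal T$ be the linear space of functions $\phi$ such that $p_0(1\pm\eta\phi)\in\mathcal Q$ for some $\eta>0$. Each such $\phi$ is Lipschitz and satisfies $P\phi=0$. Let $a_{\mathcal T}$ be the projection of $a$ onto the closure of $\mathcal T$ in $L^2(P)$.

### 3.2 Lower Bound on the Estimation Error

Let $U_N$ be the empirical measure of $N$ samples from the uniform law $U$ on $\mathcal X$. For $d\ge3$, the random matching constant
$$\kappa_d=\lim_{N\to\infty}N^{1/d}\,\mathbb E\,W_1(U_N,U)$$
exists and lies in $(0,\infty)$ (Dereich et al., 2013).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $d\ge3$, and $\gamma_n\to0$. Let $\widehat q\in\mathcal Q$ satisfy $J(\widehat q)\le\min_{\mathcal Q}J+o_P(n^{-2/d})$. Then $\mathrm{JS}(p_0,\widehat q)=O_P(\gamma_n)$, and for every $\phi\in\mathcal T$,*

$$
\int\phi\,(\widehat q-p_0)\,dx=-\kappa_d\,\gamma_n\,P[\phi a]+o_P(\gamma_n).\tag{5}
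$$

*Consequently,*

$$
\mathrm{JS}(p_0,\widehat q)\ \ge\ \frac{\kappa_d^2}{8}\,(2+\lambda)^2L^2\,n^{-2/d}\,\big(P[a_{\mathcal T}^2]+o_P(1)\big).\tag{6}
$$

*Equality holds in (6) if $\mathcal Q$ is finite-dimensional and $p_0$ lies in its relative interior.*

The proof is given in Section B.3. The mechanism is the following. The optimal discriminator is higher at the sample points than between them, by an amount proportional to $L$ times the local spacing. Generated mass is therefore penalized more where the sample is sparse. At equilibrium, the discriminator must offset this by changing its local level on the real data. The logarithmic loss and the variance penalty resist that change with a combined curvature proportional to $2+\lambda$. The change occurs only after the generator has moved a corresponding amount of mass out of the sparse regions.

**Remark 1.** The tolerance in Theorem 1 allows the following approximations, since each changes the relevant objective values by $o_P(n^{-2/d})$:

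- a subclass of $\mathcal Q$, convex or not, that is $o(n^{-2/d})$-dense in $W_1$;
- a subclass of the discriminators that is $o(n^{-2/d}/(2+\lambda))$-dense in the supremum norm;
- $m$ uniform latent vectors in $[0,1]^d$ shared by all indices $t$, if the generators have a common Lipschitz constant and $m/n^2\to\infty$.

The estimator in (2), which has only $n$ latent vectors, is not covered.

### 3.3 Data Scaling and Invertible Data Augmentation

**Corollary 2.** *In Theorem 1, let $\mathcal Q$ consist of all densities with $\|q\|_{\mathcal H^\beta}\le H$, where $\beta>1$ and $\|p_0\|_{\mathcal H^\beta}<H$. Then $P[a_{\mathcal T}^2]=\mathbb V_P[a]$. For any given augmentation, this variance is positive for all $p_0$ except at most one.*

*Proof.* The space $\mathcal T$ contains $g/p_0$ for every smooth $g$ with $\int g=0$. These functions are dense among the centered elements of $L^2(P)$. The function $a$ is constant only when $p_0$ is proportional to $(\sum_t\pi_t|\det\nabla S_t|^{1/d})^d$. ∎

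The rate $n^{-2/d}$ is polynomially slower than $n^{-2\beta/(2\beta+d)}$ when $\beta>d/(d-2)$. This includes all $\beta>2$ and $d\ge4$. Hence the rate in (2) is unavailable for (3), even if $\lambda=0$ and $L$ is large enough to remove the first term of (2). There is no contradiction, because (2) asserts the existence of particular networks.

**Example 1 (Scaling).** For $S_tx=s_tx$ with $s_t>0$, we have $a=\bar s\,p_0^{-1/d}$, where $\bar s=\sum_t\pi_ts_t$. Only the mean scale matters, and stronger scaling reduces the bias.

Consider the equality case of Theorem 1, with $\lambda$ fixed and $a_{\mathcal T}\ne0$. The JS error of Scale-GAN, divided by that of the vanilla GAN with the same $L$, converges in probability to
$$(1+\lambda/2)^2\,\bar s^{\,2}.$$
The training schedules of Koike et al. (2024) put probability at least $1/2$ on $s_0=1$. For every fixed schedule of this kind, the limit is at least $1/4$.

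**Example 2 (Volume-preserving maps).** For rotations, flips and shears, $a=p_0^{-1/d}$. They leave the leading bias unchanged, whatever their number and their Hölder norms.

**Example 3 (Saturation).** Suppose that $S_t$ fixes one color axis of each RGB pixel and multiplies the orthogonal plane by $c_t>0$. Then $a=(\sum_t\pi_tc_t^{2/3})\,p_0^{-1/d}$.

### 3.4 Mode Dropping Induced by Variance Regularization

We next let $\lambda$ grow like $n^{1/d}$ while $L$ stays fixed. Let $\nu_d$ be the mean distance from the origin to the nearest point of a unit-intensity Poisson process in $\mathbb R^d$. Balls are denoted by $B(x,r)$.

**Theorem 3.** *Suppose that Assumption 1 holds, $d\ge1$, and $\gamma_n\to\gamma\in(0,\infty)$. Let $\widehat q$ minimize $J$ over $\mathcal Q$. There is a constant $C$, independent of $\gamma$, such that for every $\varepsilon>0$ the following statements hold with probability tending to one.*

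*(a) Under Assumption 2, $\ \widehat Qa\le\min_{q\in\mathcal Q}Qa+C/\gamma$.*

*(b) Let $\mathcal Q$ instead consist of all densities that are constant on each of $k_n^d$ congruent cubes partitioning $\mathcal X$, where $k_n\to\infty$ and $k_n^d\le n^{1/3}$. There is a random level $\tau_n$, independent of $\varepsilon$, such that*

- *(i) $\widehat q=0$ on every cube that meets $\{a\ge\tau_n+\varepsilon\}$;*
- *(ii) $\widehat Q(B(x,\varepsilon))\ge c$ whenever $a(x)\le\tau_n-\varepsilon$, where $c>0$ does not depend on $n$ or $x$;*
- *(iii) $\ \dfrac1{\nu_d\gamma}-\varepsilon\le\tau_n-\min a\le C\big(\gamma^{-1}+\gamma^{-1/(d+1)}\big)$.*

The proof is given in Section B.4.

Suppose that $d\ge3$, Assumption 2 holds, and $a_{\mathcal T}\ne0$. Then $\min_{\mathcal Q}Qa<Pa$. By Theorem 1 and part (a), the estimator is consistent when $\lambda=o(n^{1/d})$, and inconsistent when $\lambda/n^{1/d}$ tends to a sufficiently large constant.

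Part (b) describes the failure. Under data scaling, the discarded region is $\{p_0<(\bar s/\tau_n)^d\}$, up to an arbitrarily small margin. As $\gamma\to\infty$, only neighborhoods of the global maximizers of $p_0$ survive. This agrees qualitatively with the loss of recall that Koike et al. (2024) report at $\lambda=5$ and $10$, in an experiment with $n^{1/d}\approx9$.

## 4 Conclusions

With all Lipschitz discriminators available, scaling and variance regularization act on the same finite-sample bias. Below the threshold $\lambda\asymp n^{1/d}$, scaling multiplies its leading term by the mean scale and the penalty multiplies it by $1+\lambda/2$. At the threshold, a strong enough penalty removes whole low-density regions. We have not determined whether (6) is attained over Hölder balls, and we have not treated schedules that vary with $n$.

## A Related Works

### A.1 Statistical Analysis of GANs

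Puchkin et al. (2024) prove upper bounds for the vanilla GAN in JS divergence, together with a minimax lower bound. Kunkel and Trabs (2024) give Wasserstein upper bounds for the vanilla GAN with Lipschitz discriminators. Stéphanovitch et al. (2023) construct Wasserstein GANs that are minimax optimal up to logarithms. Biau et al. (2020) and Shen et al. (2022) derive limit distributions for parametric discriminators.

It is known that empirical adversarial losses can generalize poorly (Arora et al., 2017) and can have biased gradients (Bellemare et al., 2017; Bińkowski et al., 2018). Theorem 1 quantifies the effect on the trained generator. The connection between a second-moment constraint on the discriminator and a $\chi^2$ divergence is due to Mroueh and Sercu (2017).

### A.2 Optimal Transport and Random Matching

A Lipschitz constraint turns an $f$-divergence into a transport problem with relaxed marginals (Farnia and Tse, 2018; Birrell et al., 2022). Lemma B.1 is a version of this duality that includes the variance penalty. Bourne et al. (2018) study the semi-discrete case and find that optimal unbalanced quantizers can neglect entire regions. Their points are optimized and their density is fixed, whereas in Theorem 3 the points are random and the density is optimized.

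The asymptotics of the empirical $W_1$ cost go back to Dobrić and Yukich (1995). Its dependence on boundary conditions is discussed by Dereich et al. (2013) and by Huesmann and Wachtel (2026). Lemma B.2 is the comparison we need for the linear cost; we prove it for completeness and claim no novelty for it. The stability argument in Lemma B.3 is a finite-sample counterpart of the uniqueness theorem of Huesmann and Sturm (2013). It shares their idea that optimal couplings are carried by a graph.

## B Proofs

Put $h=n^{-1/d}$, $\kappa=\kappa_d$, and $\rho_t(x,y)=\|S_tx-S_ty\|$. On $\mathcal X$, the metric $\rho_t$ is comparable to the Euclidean one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, or in outer probability if a choice is not measurable. The letters $C,c$ denote positive constants independent of $n$.

### B.1 The Optimal Discriminator

Let $b=1-2D_{\min}$. Let $\mathcal F_t$ be the set of functions $f:\mathcal X\to[-b,b]$ that are $2L$-Lipschitz for $\rho_t$. Substituting $f=2\widetilde D(S_t\cdot,t)-1$ and using Lipschitz extension gives $J=\sum_t\pi_tJ_t$, where

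$$
J_t(q)=\max_{f\in\mathcal F_t}\Phi(q,f),\qquad \Phi(q,f)=P_n\log(1+f)+Q\log(1-f)-\tfrac\lambda4\mathbb V_{P_n}[f].
$$

Let $W_{\rho_t}$ be the transport distance with cost $\rho_t$. Since $\log(1+u)\le u$,

$$
0\le J_t(q)\le2L\,W_{\rho_t}(P_n,Q).\tag{B.1}
$$

Call $f\in\mathcal F_t$ *reduced* if
$$f(y)=\max\Big\{-b,\ \max_i\,[f(x_i)-2L\rho_t(x_i,y)]\Big\}.$$
Replacing any $f\in\mathcal F_t$ by the right-hand side preserves its values on the sample and does not increase it elsewhere. It therefore does not decrease $\Phi(q,f)$ for any $q$.

The function $\overline\Phi(q,f)=\sum_t\pi_t\Phi(q,f_t)$ is continuous, affine in $q$, and concave in $f=(f_t)$. For both generator classes we use, its variables range over compact convex sets. The minimax theorem (Sion, 1958) thus gives reduced functions $f^*=(f_t^*)$ with

$$
\min_{q\in\mathcal Q}\overline\Phi(q,f^*)=\min_{q\in\mathcal Q}J(q).\tag{B.2}
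$$

For a discriminator $f$, write $\bar f=P_nf$ and

$$
w=\frac1{1+f}-\frac\lambda2(f-\bar f),\qquad v=\frac1{1-f},\qquad \mathcal R=\frac18P_nf^2+\frac18Qf^2+\frac\lambda4\mathbb V_{P_n}[f].
$$

**Lemma B.1.** *Let $q$ be a random density with $J_t(q)=o(1)$, and let $f$ maximize $\Phi(q,\cdot)$ over $\mathcal F_t$. Then $\|f\|_\infty=o(1)$. With probability tending to one, $w\ge0$ on the sample, and there is a measure $\Gamma$ on $\mathcal X^2$ with marginals $wP_n$ and $vQ$ such that*

$$
f(x)-f(y)=2L\rho_t(x,y)\quad\Gamma\text{-a.e.},\qquad J_t(q)\ge2L\int\rho_t\,d\Gamma+\mathcal R.\tag{B.3}
$$

*Proof.* The derivative of $\Phi(q,\cdot)$ at $f$ in direction $g$ is $\ell(g)=P_n[wg]-Q[vg]$. For $|u|<1$ we have $\log(1+u)-u/(1+u)\ge u^2/8$. Hence $J_t(q)\ge\ell(f)+\mathcal R$.

By optimality, $f$ maximizes $\ell$ over $\mathcal F_t$. In particular $\ell(f)\ge0$, so $P_nf^2=o(1)$. The function $f^2$ is uniformly Lipschitz and $W_1(P_n,P)=o(1)$, so $Pf^2=o(1)$. Positivity of $p_0$ and the Lipschitz bound then give $\|f\|_\infty=o(1)$.

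On the event $\|f\|_\infty<b$, the function $f$ maximizes $\ell$ among all functions that are $2L$-Lipschitz for $\rho_t$. Testing with $f\pm1$ gives $P_nw=Qv$.

Now test with $\min\{f,\max_if(x_i)-\varepsilon\}$ for small $\varepsilon>0$. This shows that $w\ge0$ at the sample points where $f$ is largest. Since $w$ is a decreasing function of $f$, it is nonnegative on the whole sample.

Thus $f/(2L)$ is a Kantorovich potential for $wP_n$ and $vQ$. By Kantorovich–Rubinstein duality, an optimal coupling $\Gamma$ satisfies the equality in (B.3), and $\ell(f)=2L\int\rho_t\,d\Gamma$. ∎

### B.2 Nearly Optimal Random Matchings

In this subsection $d\ge3$, so $n^{-1/2}=o(h)$. We use Theorem 2 of Dereich et al. (2013) for the linear cost. It states that the limit $\kappa$ exists, and that

$$
\limsup_n\,n^{1/d}\,\mathbb E\,W_1(\mu_n,\mu)\le\kappa\int\varrho^{1-1/d}
$$

for every compactly supported law $\mu$ with density $\varrho$ and empirical measure $\mu_n$. The variance of $W_1(\mu_n,\mu)$ is $O(1/n)$ by the Efron–Stein inequality. Applying these facts to the image of $P$ under $S_t$ gives

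$$
W_{\rho_t}(P_n,P)\le\kappa h\,Pa_t+o(h).\tag{B.4}
$$

Let $\Pi$ be a unit-intensity Poisson process, and define

$$
\kappa^\circ(R)=R^{-d}\,\mathbb E\sup\Big\{\int u\,(d\Pi-dx):\ u\text{ is 1-Lipschitz and vanishes outside }[0,R]^d\Big\}.
$$

**Lemma B.2.** $\ \liminf_{R\to\infty}\kappa^\circ(R)\ge\kappa$.

*Proof.* Let $K=[-\frac12,\frac12]^d$, and let $\mathcal L$ be the compact convex set of 1-Lipschitz functions on $K$ that vanish at the origin. For a Poisson process $\Pi_N$ of intensity $N$ on $K$ and a nonempty $\mathcal U\subset\mathcal L$, put

$$
\xi_N(u)=N^{1/d-1}\int u\,(d\Pi_N-N\,dx),\qquad \Xi(\mathcal U)=\limsup_{N\to\infty}\mathbb E\sup_{u\in\mathcal U}\xi_N(u).
$$

Conditioning on the number of points gives $\Xi(\mathcal L)=\kappa$. Let $\mathcal B(u,\varepsilon)$ denote a closed ball in $\mathcal L$ for the supremum norm. We use three properties.

1. *Unions.* Adding a point changes $\sup_{\mathcal U}\xi_N$ by $O(N^{1/d-1})$. By the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18), its variance is $O(N^{2/d-1})\to0$. Hence $\Xi(\mathcal U\cup\mathcal U')=\max\{\Xi(\mathcal U),\Xi(\mathcal U')\}$.

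2. *Subdivision.* Cut $K$ into $k^d$ congruent cubes $I$ with centers $c_I$. Put $u_I(x)=k\{u(c_I+x/k)-u(c_I)\}$ and $\mathcal U_I=\{u_I:u\in\mathcal U\}$. The constants $u(c_I)$ contribute $O(N^{1/d-1/2})$ in expectation. Rescaling each cube therefore gives $\Xi(\mathcal U)\le k^{-d}\sum_I\Xi(\mathcal U_I)$.

3. *Symmetry.* If $l\in\mathcal L$ is linear, then $\Xi(\mathcal B(l,\varepsilon))\le\Xi(\mathcal B(0,\varepsilon))$. Indeed, the reflection $x\mapsto-x$ shows that the balls around $l$ and $-l$ have the same expected supremum. The average of a member of each ball lies in $\mathcal B(0,\varepsilon)$, and $\xi_N$ is linear.

By property 1 and compactness, some $\bar u\in\mathcal L$ satisfies $\Xi(\mathcal B(\bar u,\delta))=\kappa$ for all $\delta>0$. Choose an interior point at which $\bar u$ is differentiable, and let $l$ be the differential there. Fix $\varepsilon>0$. For large $k$, a cube $I_0$ containing this point satisfies $\|\bar u_{I_0}-l\|_\infty\le\varepsilon/2$.

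Take $\mathcal U=\mathcal B(\bar u,\varepsilon/(4k))$. Then $\mathcal U_{I_0}\subset\mathcal B(l,\varepsilon)$, and properties 2 and 3 give

$$
\kappa\le k^{-d}\,\Xi(\mathcal B(0,\varepsilon))+(1-k^{-d})\kappa.
$$

Thus $\Xi(\mathcal B(0,\varepsilon))=\kappa$ for every $\varepsilon>0$.

Now let $k\ge3$ and $u\in\mathcal B(0,1/k)$. Let $u^\circ$ be $u$ clipped between $\pm\operatorname{dist}(\cdot,\partial K)$. It is 1-Lipschitz and vanishes on $\partial K$. The function $(u-u^\circ)/2$ belongs to $\mathcal L$ and vanishes outside the boundary cubes, which form a fraction at most $2d/k$ of all cubes. Property 2 yields $\sup_R\kappa^\circ(R)\ge\kappa(1-4d/k)$, and hence $\sup_R\kappa^\circ(R)\ge\kappa$.

Finally, a sum of 1-Lipschitz functions supported on cubes with disjoint interiors is 1-Lipschitz. Therefore $R^d\kappa^\circ(R)\ge\lfloor R/R_0\rfloor^dR_0^d\,\kappa^\circ(R_0)$ for all $R,R_0$, and the claim follows. ∎

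The next lemma shows that a small perturbation of the marginals neither lowers the local cost nor creates a net flow.

**Lemma B.3.** *Fix $t$. Let $\Gamma$ be a random finite measure on $\{x_1,\dots,x_n\}\times\mathcal X$. Suppose that its marginals are within $o(1)$ of $P_n$ and $P$ in total variation, and that $\int\rho_t\,d\Gamma=O(h)$.*

*(a) For every Lipschitz $\phi\ge0$,*
$$\int\phi(y)\rho_t(x,y)\,d\Gamma\ge\kappa h\,P[\phi a_t]-o(h).$$

*(b) If in addition $\int\rho_t\,d\Gamma\le\kappa h\,Pa_t+o(h)$, then for every Lipschitz $\phi$,*

$$
\int\phi(y)\rho_t(x,y)\,d\Gamma=\kappa h\,P[\phi a_t]+o(h),\qquad \int\{\phi(x)-\phi(y)\}\,d\Gamma=o(h).
$$

*Proof.* Change coordinates by $S_t$, keeping the same names for the points, $\phi$ and $\Gamma$. The cost becomes Euclidean. The measures $P,P_n$ become $\mu,\mu_n$, where $\mu$ has a positive Lipschitz density $\varrho$ on $\Omega=S_t\mathcal X$. Also, $P[\phi a_t]$ becomes $\int\phi\varrho^{1-1/d}$.

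*Proof of (a).* Fix $\varepsilon>0$. By Lemma B.2, choose $R$ such that $\kappa^\circ(R')\ge\kappa-\varepsilon$ for all $R'\ge R\min\varrho^{1/d}$. Consider the grid cubes $I\subset\Omega$ of side $Rh$. They cover $\Omega$ up to vanishing volume.

Let $u^I$ maximize $(\mu_n-\mu)u$ among the 1-Lipschitz functions vanishing outside $I$, and let $Z_I\ge0$ be the maximum. The sum $u=\sum_Iu^I$ is 1-Lipschitz, and $\|u\|_\infty\le Rh/2$.

Magnify $I$ by $1/h$. Uniformly in $I$, the sample in it is then within $o(1)$ in total variation of a Poisson process of intensity $\varrho(c_I)$. The density of the magnified measure $n\mu$ is within $o(1)$ of $\varrho(c_I)$. Since $nZ_I/h$ is at most a constant times one plus the number of points in $I$, expectations converge as well. Thus

$$
\mathbb EZ_I\ge h\,|I|\,\varrho(c_I)^{1-1/d}(\kappa-\varepsilon-o(1)).
$$

Changing one sample point changes $\sum_I\phi(c_I)Z_I$ by $O(h/n)$, so this sum has variance $O(h^2/n)$. It differs from $(\mu_n-\mu)(\phi u)$ by $O(h^2)$. Using $\|u\|_\infty=O(h)$ and the assumptions on $\Gamma$, we obtain

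$$
\int\phi(y)\{u(x)-u(y)\}\,d\Gamma=(\mu_n-\mu)(\phi u)+o(h)\ge(\kappa-\varepsilon)h\int\phi\varrho^{1-1/d}-o(h).\tag{B.5}
$$

Since $u(x)-u(y)\le\|x-y\|$ and $\varepsilon$ is arbitrary, (a) follows.

*Proof of (b).* The first assertion follows by applying (a) to $\|\phi\|_\infty+\phi$ and to $\|\phi\|_\infty-\phi$.

For the second, let $\Gamma^0$ be an optimal coupling of $\mu_n$ and $\mu$. By (B.4), it satisfies all the assumptions made on $\Gamma$. Moreover,
$$\int\{\phi(x)-\phi(y)\}\,d\Gamma^0=(\mu_n-\mu)\phi=O(n^{-1/2})=o(h).$$
It therefore suffices to prove

$$
\int\|x-y\|\,d|\Gamma-\Gamma^0|=o(h).\tag{B.6}
$$

For the potential $u$ built with parameter $\varepsilon$, define the slack
$$\sigma(x,y)=\|x-y\|-u(x)+u(y)\ge0.$$
By (B.5) with $\phi=1$, its integral against each of $\Gamma$ and $\Gamma^0$ is at most $C\varepsilon h+o(h)$, with $C$ independent of $\varepsilon$.

First take $\varepsilon=\varepsilon_1$ and put $r=2R$. If $\|x-y\|>rh$, then $\sigma\ge\|x-y\|/2$. Under either measure, such pairs therefore carry cost at most $C\varepsilon_1h+o(h)$ and mass at most $C\varepsilon_1/r+o(1)$.

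Keep $r$ fixed, and build a second potential $u$ with parameter $\varepsilon_2$. Call a pair $(x_i,y)$ *good* if $\|x_i-y\|\le rh$ and its slack for this potential is at most $\delta h$. Let $A$ be the set of $y$ that belong to two good pairs. For such a $y$, there are $i\ne j$ with

$$
\big|\,\|x_i-y\|-\|x_j-y\|-u(x_i)+u(x_j)\big|\le\delta h.
$$

Define

$$
\theta_\delta(z)=\sup_{c\in\mathbb R}\Big|\Big\{y:\ \|y\|\le r,\ \|y-z\|\le r,\ \big|\|y\|-\|y-z\|-c\big|\le\delta\Big\}\Big|.
$$

For $z\ne0$, every level set of $y\mapsto\|y\|-\|y-z\|$ is Lebesgue null. Hence $\theta_\delta(z)\to0$ as $\delta\to0$. The functions $\theta_\delta$ are uniformly bounded and vanish for $\|z\|>2r$, so $\int\theta_\delta\to0$. Whatever $u$ is,

$$
\mu(A)\le Y_\delta:=\frac Cn\sum_{i\ne j}\theta_\delta\Big(\frac{x_j-x_i}h\Big),\qquad \mathbb EY_\delta\le C\int\theta_\delta.
$$

Let $G$ be the set of good pairs with $y\notin A$. On $G$, the point $y$ determines $x$, so a measure on $G$ is determined by its second marginal. The second marginals of $\Gamma$ and $\Gamma^0$ differ by $o(1)$. Consequently,

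$$
\|\Gamma-\Gamma^0\|_{\mathrm{TV}}\le2\Gamma(G^c)+2\Gamma^0(G^c)+o(1)\le C\Big(\frac{\varepsilon_1}r+\frac{\varepsilon_2}\delta+Y_\delta\Big)+o(1).
$$

Splitting at $\|x-y\|=rh$ now gives

$$
h^{-1}\int\|x-y\|\,d|\Gamma-\Gamma^0|\le C\varepsilon_1+Cr\Big(\frac{\varepsilon_2}\delta+Y_\delta\Big)+o(1).
$$

Choose $\varepsilon_1$, then $\delta$, then $\varepsilon_2$ small. This proves (B.6). ∎

### B.3 Proof of Theorem 1

Put $\Lambda=2+\lambda$, so that $\gamma_n=L\Lambda h\to0$. Put $e=\widehat q-p_0$, which is uniformly Lipschitz. Let $f_t$ maximize $\Phi(\widehat q,\cdot)$ over $\mathcal F_t$. We drop the index $t$ in statements that hold for each $t$. By (B.4), $|(P_n-P)g|\le\|g\|_{\mathrm{Lip}}\,O(h)$ uniformly in $g$.

**Step 1: the couplings are nearly optimal.** Compare $\widehat q$ with $p_0$ using (B.1) and (B.4). This gives $J(\widehat q)\le2L\kappa h\,Pa+o(h)$. Lemma B.1 then yields

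$$
\sum_t\pi_t\Big(2L\int\rho_t\,d\Gamma_t+\mathcal R_t\Big)\le2L\kappa h\,Pa+o(h).\tag{B.7}
$$

From the definitions,

$$
P_n(w-1)^2\le C\Lambda\mathcal R,\qquad \widehat Q(v-1)^2\le C\mathcal R.\tag{B.8}
$$

Both quantities are $O(\Lambda h)$. The marginals of $\Gamma$ give the identity

$$
\|e\|_2^2=\widehat Q[(1-v)e]+\int\{e(y)-e(x)\}\,d\Gamma+P_n[(w-1)e]+(P_n-P)e.
$$

The second and fourth terms are $O(h)$. Apply the Cauchy–Schwarz inequality to the other two, using $P_ne^2\le C\|e\|_2^2+O(h)$. We get $\|e\|_2^2=O(\Lambda h)$. Hence $\|e\|_\infty=o(1)$, and $\widehat q\ge c$ with probability tending to one. Taylor expansion gives

$$
\mathrm{JS}(p_0,\widehat q)=\frac{1+o(1)}8\int\frac{e^2}{p_0}=O(\gamma_n).\tag{B.9}
$$

Each $\Gamma_t$ now satisfies the assumptions of Lemma B.3. Combine part (a), for $\phi=1$, with (B.7). It follows that each $\Gamma_t$ also satisfies the assumption of part (b), and that $\mathcal R_t=o(h)$.

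**Step 2: the quadratic terms are negligible.** Expanding $P_nw=\widehat Qv$ gives $\bar f+\widehat Qf=O(\mathcal R)$. Expanding $P_n[wf]-\widehat Q[vf]=2L\int\rho_t\,d\Gamma$ gives $\bar f-\widehat Qf=O(h)$. Hence $\bar f=O(h)$.

Also, $\mathbb V_{P_n}[f]\le C\mathcal R/\Lambda=o(h/\Lambda)$, and $h^2=o(h/\Lambda)$. Together with (B.8) and $\widehat q\ge c$, this gives

$$
P_nf^2=o(h/\Lambda),\qquad P_n(w-1)^2=o(\Lambda h),\qquad \int f^2\,dx=o(h).\tag{B.10}
$$

The Lipschitz constant of $|fe|$ is $o(1)$, because both factors tend uniformly to zero. Since $P_ne^2=O(\Lambda h)$,

$$
\int|fe|\,dx\le C\,P|fe|\le C\,(P_nf^2\cdot P_ne^2)^{1/2}+o(h)=o(h).\tag{B.11}
$$

**Step 3: optimality of the generator.** Let $\epsilon_n=J(\widehat q)-\min_{\mathcal Q}J=o(h^2)$. By (B.2), every $q\in\mathcal Q$ satisfies

$$
\overline\Phi(q,f^*)\ge\overline\Phi(\widehat q,f)-\epsilon_n\ge\overline\Phi(\widehat q,f^*)-\epsilon_n.
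$$

Take $q=\widehat q$. Strong concavity of $\log(1-u)$ and optimality of $f$ give
$$\tfrac18\sum_t\pi_t\,\widehat Q(f_t-f_t^*)^2\le\epsilon_n.$$
Thus $\|f_t-f_t^*\|_2=o(h)$. For general $q\in\mathcal Q$, the same chain of inequalities now gives

$$
\sum_t\pi_t\int\log(1-f_t)\,(q-\widehat q)\,dx\ge-o(h).
$$

Fix $\phi\in\mathcal T$ and choose $q=p_0(1\pm\eta\phi)$, so that $q-\widehat q=\pm\eta\phi p_0-e$. Expand the logarithm and use (B.10) and (B.11). We obtain $\sum_t\pi_tP[f_t\phi]=o(h)$. A further use of (B.11) gives

$$
\sum_t\pi_t\,\widehat Q[f_t\phi]=o(h).\tag{B.12}
$$

**Step 4: the bias.** Multiply the equality in (B.3) by $\phi(y)$ and integrate against $\Gamma$. Replacing $\phi(y)f(x)$ by $\phi(x)f(x)$ costs $\|f\|_\infty O(h)=o(h)$. Replacing $w$ and $v$ by $1$ costs $o(h)$, by (B.10). The first assertion of Lemma B.3(b) therefore gives

$$
P_n[f_t\phi]=\widehat Q[f_t\phi]+2L\kappa h\,P[\phi a_t]+o(h).\tag{B.13}
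$$

The second assertion gives $\widehat Q[v\phi]=P_n[w\phi]+o(h)$. Expanding the two sides,

$$
\widehat Q\phi+\widehat Q[f_t\phi]=\Big(1+\frac\lambda2\bar f_t\Big)P_n\phi-\frac\Lambda2P_n[f_t\phi]+o(h).
$$

Here $\lambda\bar f_t=O(\gamma_n)$. Also $P_n\phi=O(n^{-1/2})=o(h)$, since $P\phi=0$. Substituting (B.13),

$$
\widehat Q\phi=-\kappa\gamma_nP[\phi a_t]-\Big(1+\frac\Lambda2\Big)\widehat Q[f_t\phi]+o(\gamma_n).
$$

Average over $t$ and apply (B.12). This proves (5).

If $\phi\in\mathcal T$ and $P\phi^2=1$, then
$$\int e^2/p_0\ge(\widehat Q\phi)^2=\kappa^2\gamma_n^2\{P[\phi a]^2+o(1)\}.$$
The supremum of $P[\phi a]^2$ over such $\phi$ is $P[a_{\mathcal T}^2]$, so (B.9) gives (6).

In the finite-dimensional interior case, $e/p_0\in\mathcal T$. Then $\int e^2/p_0=\sum_j(\widehat Q\phi_j)^2$ for a finite orthonormal basis $(\phi_j)$ of $\mathcal T$, and (5) gives equality. ∎

### B.4 Proof of Theorem 3

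Write $\langle g\rangle_U=|U|^{-1}\int_Ug\,dx$ and $\nu=\nu_d$. In part (b), we use the partition into cubes $I$ given in the theorem. In part (a), we use any such partition.

Let $\iota_t(y)$ be a sample point nearest to $y$ for $\rho_t$, and put $\zeta_t(y)=\rho_t(\iota_t(y),y)/h$. Let $\omega_d$ be the volume of the unit ball. The next lemma is a local form of the usual random quantization formula (Graf and Luschgy, 2000, Section 9).

**Lemma B.4.** *For a fixed integer $j\ge1$, put $\nu^{(j)}=\int_0^\infty jr^{j-1}e^{-\omega_dr^d}dr$, so that $\nu^{(1)}=\nu$. Then*
$$\max_I\big|\langle\zeta_t^j\rangle_I-\nu^{(j)}a_t(c_I)^j\big|=o(1).$$

*Proof.* For all $y\in\mathcal X$, we have $\Pr(\zeta_t(y)>r)\le e^{-cr^d}$. For fixed $r$, uniformly over $y$ at distance at least $h\log n$ from $\partial\mathcal X$,

$$
\Pr(\zeta_t(y)>r)=\exp\{-\omega_d(r/a_t(y))^d\}+o(1).
$$

The remaining points form a vanishing fraction of every cube. Thus the claim holds for $\mathbb E\langle\zeta_t^j\rangle_I$.

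Applying the tail bound on an $h$-net shows that $\sup_y\zeta_t(y)\le\log^2n$ with probability tending to one. Truncate $\zeta_t$ at this level, which changes the expectations by $o(1)$. Changing one sample point then changes the average over $I$ by at most
$$Ck_n^d(\log n)^{2d+2j}/n\le Cn^{-2/3}(\log n)^{2d+2j}.$$
McDiarmid's inequality and a union bound over the cubes finish the proof. ∎

In particular, $Q\zeta_t=\nu\,Qa_t+o(1)$ uniformly over either generator class.

Either class contains $p_0$ or its cellwise average, so (B.1) gives $J(\widehat q)=o(1)$. Take $f=f^*$ from (B.2). Since $\widehat q$ is an exact minimizer, each $f_t$ maximizes $\Phi(\widehat q,\cdot)$, and $\widehat q$ minimizes $\overline\Phi(\cdot,f)$. Lemma B.1 therefore applies. Note that $\lambda Lh\to\gamma$.

Below, inequalities are asserted with probability tending to one. The error terms are uniform in points and cubes, and $C$ does not depend on $\gamma$.

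**Step 1: the cost seen by the generator.** Define

$$
\psi_t(y)=\min_i\{w_t(x_i)+\lambda L\rho_t(x_i,y)\},\qquad \Psi=\sum_t\pi_t\psi_t,\qquad M=\sum_t\pi_tP_nw_t^2.
$$

Since $w_t\ge0$ on the sample,

$$
\lambda Lh\,\zeta_t\le\psi_t\le\lambda Lh\,\zeta_t+w_t\circ\iota_t.\tag{B.14}
$$

The definition of $w$ and $\|f\|_\infty=o(1)$ give $1+\frac\lambda2(\bar f-f(x_i))=w(x_i)+o(1)$. Because $f$ is reduced, it follows that

$$
1+\tfrac\lambda2(\bar f_t-f_t(y))=\psi_t(y)+o(1).\tag{B.15}
$$

Put
$$g=1+\frac\lambda2\sum_t\pi_t\{\log(1-f_t)-\log(1-\bar f_t)\}.$$
Then $\widehat q$ minimizes $Qg$ over $\mathcal Q$. The mean value theorem and (B.15) give $|g-\Psi|\le o(1)(1+\Psi)$. With $m=\min_{\mathcal Q}Q\Psi$, we conclude that

$$
\widehat Q\Psi\le m+o(1)(1+m).\tag{B.16}
$$

By (B.3) and (B.15), $\psi_t(y)=w_t(x)+\lambda L\rho_t(x,y)+o(1)$ for $\Gamma_t$-almost every $(x,y)$. Integrating gives

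$$
\widehat Q[v_t\psi_t]=P_nw_t^2+\lambda L\int\rho_t\,d\Gamma_t+o(1),\qquad \int\rho_t\,d\Gamma_t\ge h\,\widehat Q[v_t\zeta_t].\tag{B.17}
$$

Recall also that $v_t=1+o(1)$ uniformly, and hence $P_nw_t=1+o(1)$.

**Step 2: a bound for the weights.** Let $U$ be a union of cubes, and let $U^+$ contain $\iota_t(U)$. Put $\varpi=(1+\zeta_t)^{-d-1}$. Since $\int_{\mathcal X}(1+\rho_t(x_i,y)/h)^{-d-1}dy\le C/n$,

$$
\int_U(w_t\circ\iota_t)^{3/2}\varpi\le C\,P_n[w_t^{3/2}1_{U^+}]\le C\big(P_n[w_t1_{U^+}]\cdot P_nw_t^2\big)^{1/2}.
$$

Lemma B.4 gives $\int_U\varpi^{-2}\le C|U|$. By Hölder's inequality,

$$
\sum_t\pi_t\langle w_t\circ\iota_t\rangle_U\le C|U|^{-2/3}\Big(M\max_tP_n[w_t1_{U^+}]\Big)^{1/3}.\tag{B.18}
$$

Either class contains a density bounded by $C$. Thus (B.14) and (B.18), with $U=\mathcal X$, give $m\le C(\gamma+M^{1/3})$. On the other hand, (B.16) and (B.17) give $M\le(1+o(1))m+o(1)$. Hence $m$ and $M$ are bounded by a constant depending on $\gamma$. The same two relations now yield

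$$
M+\gamma\nu\,\widehat Qa\le m+o(1),\qquad \int\rho_t\,d\Gamma_t=O(1/\lambda)=o(1).\tag{B.19}
$$

**Step 3: part (a).** The densities in $\mathcal Q$ are uniformly bounded. By (B.14) and (B.18),
$$m\le\gamma\nu\min_{\mathcal Q}Qa+CM^{1/3}+o(1).$$
Combine this with (B.19). Since $CM^{1/3}-M$ is bounded above over $M\ge0$, part (a) follows.

**Step 4: part (b).** Here $m=\min_I\langle\Psi\rangle_I$. Set $\tau_n=m/(\gamma\nu)$.

If $\widehat Q(I)>0$, then $I$ minimizes $\langle g\rangle_I$, so $\langle\Psi\rangle_I\le m+o(1)$. The lower bound in (B.14) and Lemma B.4 give $a(c_I)\le\tau_n+o(1)$. The cubes shrink and $a$ is Lipschitz, which proves (i).

Fix $r\in(0,1]$. For $x\in\mathcal X$, let $U$ be the union of the cubes contained in $B(x,r)$. For large $n$, we have $|U|\ge cr^d$. Since $\sup_y\zeta_t\le\log^2n$, we may take $U^+=B(x,2r)$. Using $m\le\langle\Psi\rangle_U$ with (B.14) and (B.18),

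$$
m\le\gamma\nu\{a(x)+Cr\}+Cr^{-2d/3}\Big(M\max_tP_n[w_t1_{B(x,2r)}]\Big)^{1/3}+o(1).\tag{B.20}
$$

For (ii), choose $r$ so small that $Cr\le\varepsilon/2$ and $3r\le\varepsilon$. If $a(x)\le\tau_n-\varepsilon$, then (B.20) and the bound on $M$ show that $P_n[w_t1_{B(x,2r)}]\ge2c$ for some $t$. Here $c>0$ is independent of $n$ and $x$. By (B.19), the coupling $\Gamma_t$ moves only $o(1)$ mass farther than $r$. Its second marginal is $(1+o(1))\widehat Q$, so $\widehat Q(B(x,3r))\ge c$.

For (iii), put $\Delta=m-\gamma\nu\min a$. Jensen's inequality and (B.19) give
$$1-o(1)\le M\le\Delta+o(1),$$
which proves the lower bound. Applying (B.20) at a minimizer of $a$ gives
$$\Delta\le C\gamma r+Cr^{-2d/3}\Delta^{1/3}+o(1).$$
By Young's inequality, $\Delta\le C(\gamma r+r^{-d})$. Taking $r=\min\{1,\gamma^{-1/(d+1)}\}$ gives $\Delta\le C(1+\gamma^{d/(d+1)})$. Division by $\gamma\nu$ proves the upper bound. ∎

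## References

Arora, S., Ge, R., Liang, Y., Ma, T., and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). *ICML*.

Bellemare, M. G., et al. (2017). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Biau, G., Cadre, B., Sangnier, M., and Tanielian, U. (2020). Some theoretical properties of GANs. *Annals of Statistics*, 48.

Bińkowski, M., Sutherland, D. J., Arbel, M., and Gretton, A. (2018). Demystifying MMD GANs. *ICLR*.

Birrell, J., Dupuis, P., Katsoulakis, M. A., Pantazis, Y., and Rey-Bellet, L. (2022). $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *JMLR*, 23.

Bourne, D. P., Schmitzer, B., and Wirth, B. (2018). Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

Dereich, S., Scheutzow, M., and Schottstedt, R. (2013). Constructive quantization: Approximation by empirical measures. *Annales de l'IHP, Probabilités et Statistiques*, 49. arXiv:1108.5346.

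Dobrić, V. and Yukich, J. E. (1995). Asymptotics for transportation cost in high dimensions. *Journal of Theoretical Probability*, 8.

Farnia, F. and Tse, D. (2018). A convex duality framework for GANs. *NeurIPS*.

Goodfellow, I., et al. (2014). Generative adversarial nets. *NeurIPS*.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Huesmann, M. and Sturm, K.-T. (2013). Optimal transport from Lebesgue to Poisson. *Annals of Probability*, 41.

Huesmann, M. and Wachtel, A. (2026). Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

Karras, T., et al. (2020). Training generative adversarial networks with limited data. *NeurIPS*.

Koike, Y., Nakagawa, T., Waida, H., and Kanamori, T. (2024). Scaling-based data augmentation for generative models and its theoretical extension. arXiv:2410.20780.

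Kunkel, L. and Trabs, M. (2024). A Wasserstein perspective of vanilla GANs. arXiv:2403.15312.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Miyato, T., Kataoka, T., Koyama, M., and Yoshida, Y. (2018). Spectral normalization for generative adversarial networks. *ICLR*.

Mroueh, Y. and Sercu, T. (2017). Fisher GAN. *NeurIPS*.

Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., and Naumov, A. (2024). Rates of convergence for density estimation with generative adversarial networks. *JMLR*, 25.

Shen, X., Chen, K., and Zhang, T. (2022). Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Stéphanovitch, A., Aamari, E., and Levrard, C. (2023). Wasserstein generative adversarial networks are minimax optimal distribution estimators. arXiv:2311.18613.
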